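# Quantization as Packet Loss: A Short Proof of the Latency-Reliability Bound for State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatsis, Hassani and Pappas bounded the steady state error of tracking a scalar linear system with bounded disturbances through $r$-bit messages that are delayed and may be lost. Their setting has a sequential uniform quantizer, independent losses, perfect acknowledgments, and a delay of at most one sampling period. We give a two-step proof of their bound. First, the mean width of the estimator's uncertainty interval is unchanged if an $r$-bit link with loss probability $p_e$ is replaced by a link that carries exact samples with loss probability $p_e+(1-p_e)2^{-r}$. Second, on the exact link the width is determined by the age of the latest delivered sample, and the bound is read off from the geometric distribution. We also show that a constant disturbance attains the bound. For a nonzero disturbance range, this proves that their stability condition is necessary for this quantizer in the worst case.

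## I. Introduction

The messages that reach a remote estimator over a digital link are coarse, late, and sometimes missing. Gatsis, Hassani and Pappas [1] treat these three effects in one model, with $r$ bits per message, latency $d$, and loss probability $p_e$. Their main result [1, Thm. 2] is a closed-form bound on the steady state estimation error, which they minimize to select a code length. Rate and reliability enter this bound only through the number

$$
\theta=p_e+\frac{1-p_e}{2^r}. \tag{1}
$$

Since $0<\theta\le 1$, it is natural to ask:

*Is $\theta$ the loss probability of a simpler link?*

As far as the mean uncertainty is concerned, it is. Shrinking an interval by the factor $2^{-r}$ has the same average effect as leaving it alone with probability $2^{-r}$ and collapsing it to a point otherwise. Quantization can therefore be counted as extra packet loss. Once this is done, every delivered message wipes out the past, and only the age of the latest one matters.

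One line of earlier work follows the width of an uncertainty interval over a rate-limited link. The quantizer studied here is due to Tatikonda and Mitter [2], who also considered erasures [3]. Martins, Dahleh and Elia [4] and Minero, Franceschetti, Dey and Nair [5] treat random rates, and express stability through moments of a random contraction factor, of which (1) is an instance. The proof in [1] belongs to this line. It derives a recursion for the mean width at the sampling times, solves for the fixed point, accounts for the delay in a separate inequality, and combines the two.

A second line studies packet drops without quantization [6]. When exact samples are sent, the error depends only on the disturbances since the last delivered sample, and so is governed by the age of information [7]. See, for example, [8, Sec. 2.4] and [9]. Liu et al. [10] also average over the time since the last success, to bound the mean square cost of a different quantizer.

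Our proof reduces the first setting to the second. The width updates and the age computation are known, as is the elementary fact about expectations that we use to connect them. The contribution is the reduction, which we have not seen used for this problem. The argument in [1] is already elementary, so the gain is in the steps that disappear. There is no recursion to solve and no separate estimate for the delay, and the marginal case $A=1$, stated in a footnote of [1], comes from the same formula.

Section II treats scalar systems and Section III treats higher dimensions. In summary, under the assumptions of [1], which we recall below, we give:

- a short proof of the bound of [1, Thm. 2], which identifies it as an average over a geometrically distributed age (Theorem 1);
- a trajectory that attains the bound, and hence both directions of the stability condition of [1, Thm. 1], read in the worst case with a nonzero disturbance range (Theorem 2);
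- for completeness, the bound of [1, Thm. 3] for systems with real eigenvalues (Theorem 3).

No proof below relies on a cited result.

## II. Problem Setup

The plant is

$$
x_{k+1}=Ax_k+w_k,\qquad A\ge 0,\quad |w_k|\le W/2, \tag{2}
$$

and $x_0$ lies in a known interval of width $X$. We call any such initial state and disturbances *admissible*, and assume no statistical model for them. At the times $\ell T$, $\ell=0,1,\dots$, a sensor samples the state and sends an $r$-bit message.

**Assumption 1.** Message $\ell$ is due at time $\ell T+d$, where $0\le d\le T$. It is lost with probability $p_e$, independently of the other messages, and otherwise arrives intact.

**Assumption 2.** The sensor learns whether each message arrived before it forms the next one.

Independence is implicit in [1]. We measure performance by the errors $e_\ell=x_{\ell T+d}-\hat x_{\ell T+d}$, where $\hat x$ is the estimate defined next.

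### A. Quantization scheme

The sensor and the estimator share an interval that contains the state. The scheme of [1], [2] updates it by two operations.

*Prediction.* An interval $I$ for $x_k$ gives the interval $AI+[-W/2,W/2]$ for $x_{k+1}$.

*Refinement.* The interval for $x_{\ell T}$ is cut into $2^r$ equal bins, and message $\ell$ names a bin containing $x_{\ell T}$. If the message arrives, that bin replaces the interval. Otherwise the interval is kept.

These operations act on the width $\Delta$ by

$$
\Delta\mapsto A\Delta+W\qquad\text{and}\qquad \Delta\mapsto\gamma_\ell\Delta, \tag{3}
$$

where $\gamma_\ell=1$ if message $\ell$ is lost and $\gamma_\ell=2^{-r}$ if it arrives. The factors $\gamma_\ell$ are independent with mean $\theta$.

Successive refinements are separated by $T$ predictions. Applying $d$ predictions after refinement $\ell$ gives an interval for $x_{\ell T+d}$. Its midpoint, which is $A^d$ times the midpoint of the refined interval, is the estimate $\hat x_{\ell T+d}$. If $D_\ell$ denotes its width, then

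$$
|e_\ell|\le D_\ell/2. \tag{4}
$$

We write $S(n)=\sum_{0\le j<n}A^j$ for $n\in\{0,1,\dots,\infty\}$. Thus $n$ predictions turn a width $\Delta$ into $A^n\Delta+WS(n)$.

### B. Steady state estimation performance

Let $G$ be a geometric random variable with $\mathbb P(G\ge m)=\theta^m$ for $m=0,1,\dots$. If $\theta=1$, then $G=\infty$, and in that case we read $A^\infty=0$ for $A<1$.

**Theorem 1** (Scalar Estimation Performance; [1, Thm. 2]). *Apply the scheme of Section II-A to (2) under Assumptions 1 and 2, and suppose that $\theta A^T<1$. For all admissible initial states and disturbances,*

$$
\limsup_{\ell\to\infty}\mathbb E|e_\ell|\le\frac W2\,\mathbb E\,S(d+TG)=
\begin{cases}
\dfrac{W}{2(A-1)}\cdot\dfrac{A^d+\theta(A^T-A^d)-1}{1-\theta A^T}, & A\ne1,\\[3mm]
\dfrac W2\cdot\dfrac{d+\theta(T-d)}{1-\theta}, & A=1.
\end{cases} \tag{5}
$$

*Proof.* By (4) it suffices to find the limit of $\mathbb ED_\ell$.

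*Step 1: replace quantization by loss.* The width $D_\ell$ is obtained from $X$ by composing the maps (3), and each $\gamma_i$ is used once. So $D_\ell$ is affine in each $\gamma_i$ when the others are fixed. By independence, $\mathbb ED_\ell$ depends on the factors only through their means. To compute it, we may therefore take them to be independent and equal to $1$ with probability $\theta$ and to $0$ otherwise.

*Step 2: look back to the last zero.* Extend these new factors to negative indices. The number of ones before the first zero in $\gamma_\ell,\gamma_{\ell-1},\dots$ has the law of $G$, and we call it $G$. If $G\le\ell$, the width is reset to zero at time $(\ell-G)T$ and then changes only through $d+TG$ predictions. If $G>\ell$, the initial width $X$ undergoes $d+T\ell$ predictions. Hence

$$
\mathbb ED_\ell=W\,\mathbb E\,S\big(d+T\min\{G,\ell\}\big)+\theta^{\ell+1}A^{d+T\ell}X. \tag{6}
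$$

The last term tends to zero because $\theta A^T<1$. The first increases to $W\,\mathbb ES(d+TG)$ by monotone convergence. For $A\neq1$, the closed form in (5) follows from

$$
S(n)=\frac{A^n-1}{A-1},\qquad \mathbb EA^{d+TG}=\frac{(1-\theta)A^d}{1-\theta A^T}.
$$

For $A=1$, it follows from $S(n)=n$ and $\mathbb EG=\theta/(1-\theta)$. ∎

The proof explains the form of the bound. A link that carries exact samples and loses them with probability $\theta$ leaves the estimator, in steady state, with a sample of age $d+TG$. The bound is the mean of the largest error that the disturbances can build up in that time. Latency adds a fixed amount to the age, while rate and reliability determine its random part.

The identity (6) was derived without the condition $\theta A^T<1$, so it also settles stability.

**Theorem 2** (Tightness and Scalar Stability Condition; cf. [1, Thm. 1]). *Apply the scheme of Section II-A to (2) under Assumptions 1 and 2.*

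*(a) If $x_0$ is the right endpoint of the initial interval and $w_k=W/2$ for all $k$, then $e_\ell=D_\ell/2$ for every $\ell$ and every loss pattern. In particular, when $\theta A^T<1$, $\mathbb E|e_\ell|$ converges to the right side of (5).*

*(b) Let $W>0$. The sequence $\mathbb E|e_\ell|$ is bounded for all admissible initial states and disturbances if and only if $\theta A^T<1$.*

*Proof.* (a) Since $A\ge0$, prediction sends the right endpoint $u$ to the right endpoint $Au+W/2$. If the state is the right endpoint, refinement keeps either the whole interval or its rightmost bin. So the state is always the right endpoint.

(b) If $\theta A^T<1$, then $\mathbb ED_\ell$ converges to a finite limit, and (4) applies. Suppose that $\theta A^T\ge1$. The sum $S(d+T\min\{G,\ell\})$ contains the term $A^{mT}$ whenever $m<\ell$ and $G>m$. So (6) gives

$$
\mathbb ED_\ell\ge W\sum_{m<\ell}\theta^{m+1}A^{mT}\ge W\theta\ell ,
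$$

and the expected error of the trajectory in (a) is unbounded. ∎

**Remark 1.** For the necessity in (b), the argument in [1] shows that the upper bound $\mathbb ED_\ell/2$ diverges. Part (a) transfers this to the error itself. The hypothesis $W>0$ is needed, since for $W=0$ and $\theta A^T=1$ the right side of (6) is constant. Theorem 2 concerns this quantizer and says nothing about other encoders.

**Remark 2.** The replacement in Step 1 is a device for computing the mean width. It does not alter the scheme, and it need not preserve higher moments. For example, the original factors have second moment $p_e+(1-p_e)4^{-r}$, whereas the new ones have second moment $\theta$.

## III. Higher-Dimensional Systems

Now let $x_k\in\mathbb R^N$ and $|w_k(i)|\le W(i)/2$, with $x_0$ in a known bounded set. As in [1], suppose that $A$ has real eigenvalues $\lambda_1,\dots,\lambda_N$. Write the $T$-th power of $A$ in Jordan form, $A^T=\Phi^{-1}J\Phi$, with $J_{ii}=\lambda_i^T$. We use $|\cdot|$ for entrywise absolute value, and $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm.

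The scheme maintains a box containing $z_\ell=\Phi x_{\ell T}$, starting from a box with width vector $\Delta^{\rm in}$. Since

$$
z_{\ell+1}=Jz_\ell+\sum_{m<T}\Phi A^m w_{(\ell+1)T-1-m},
$$

prediction over one period multiplies the center by $J$ and changes the width vector by

$$
\Delta\mapsto |J|\Delta+b,\qquad b=\sum_{m<T}|\Phi A^m|\,W .
$$

Refinement spends $r_i$ bits on coordinate $i$, where $\sum_i r_i=r$. It multiplies the width vector by a matrix $\Gamma_\ell$, which is the identity after a loss and $\operatorname{diag}(2^{-r_i})$ otherwise. The mean of $\Gamma_\ell$ is $\Theta=\operatorname{diag}(\theta_i)$, where $\theta_i=p_e+(1-p_e)2^{-r_i}$. If the refined box has center $\hat z_\ell$, the estimate is $\hat x_{\ell T+d}=A^d\Phi^{-1}\hat z_\ell$.

**Theorem 3** (Vector Estimation Performance; [1, Thm. 3]). *Use this scheme under Assumptions 1 and 2. Suppose that $A$ has real eigenvalues and that $\theta_i|\lambda_i|^T<1$ for all $i$. Then $\Delta^*=\Theta(|J|\Delta^*+b)$ has a unique solution, and*

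$$
\limsup_{\ell\to\infty}\mathbb E\|e_\ell\|\le\frac12\|A^d\Phi^{-1}\|\sum_{i}\Delta^*(i)+\frac12\sum_{m<d}\|A^m\|\sum_iW(i). \tag{7}
$$

*Proof.* Let $\Delta_\ell$ be the width vector after refinement $\ell$. As in Step 1, it is affine in each of the independent matrices $\Gamma_0,\dots,\Gamma_\ell$. Its mean is therefore obtained by setting them all equal to $\Theta$:

$$
\mathbb E\Delta_\ell=(\Theta|J|)^\ell\,\Theta\Delta^{\rm in}+\sum_{m<\ell}(\Theta|J|)^m\,\Theta b .
$$

The matrix $\Theta|J|$ is triangular with diagonal entries $\theta_i|\lambda_i|^T<1$. Hence $I-\Theta|J|$ is invertible, and $\mathbb E\Delta_\ell\to(I-\Theta|J|)^{-1}\Theta b=\Delta^*$. Finally,

$$
e_\ell=A^d\Phi^{-1}(z_\ell-\hat z_\ell)+\sum_{m<d}A^mw_{\ell T+d-1-m},
$$

and $|z_\ell-\hat z_\ell|\le\Delta_\ell/2$ entrywise. The triangle inequality gives (7). ∎

This last proof is essentially that of [1] in condensed form. The new argument is the proof of Theorem 1.

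## IV. Conclusion

For the scalar scheme of [1], a finite rate has the same effect on the mean uncertainty as an increase of the loss probability from $p_e$ to $\theta$. The steady state bound then follows from the age of the latest sample on a packet-drop link. A constant disturbance attains the bound, so minimizing it over code lengths minimizes the exact worst-case expected steady state error of the scheme.
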